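# Divergence Penalties in Post-Training: A Sharp Pass@K Analysis on Reasoning Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Bu et al. (2025) model reasoning as a tree-structured Markov chain in which a valid chain of thought (CoT) is correct with probability proportional to its base likelihood. They propose KL regularization and Gibbs sampling to keep rare CoTs from being squeezed out. We determine how much these remedies can achieve. For every smooth, strictly convex $f$, we find, up to constants, the worst-case factor by which the $f$-divergence-regularized optimum falls short of the best pass@K, with its coefficient tuned to the task and to $K$. This factor is unbounded for every $f$. It is $\Theta(K^{1/3})$ for $\chi^2$. For KL, forward KL, Jensen–Shannon and Hellinger it is exactly $K$, as bad as collapsing onto one CoT. We also prove a tight law for power sampling. In contrast, tuned Best-of-$N$ with the same reward is within a factor $3.25$ of optimal on every task, and so is Gibbs sampling once the reward is replaced by its quantile.

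## 1 Introduction

Reinforcement learning with verifiable rewards tends to concentrate a model on reasoning paths that it already favors. Bu et al. (2025) study this effect in a Tree-structured Markov Chain (TMC), building on Kim et al. (2025). They argue that unregularized finetuning and Best-of-$N$ (BoN) sampling both lose rare CoTs. As a remedy they propose the KL-regularized optimum, a Gibbs distribution, which they realize through a Doob-transform process reward (DPRM). Their Table 3 lists this remedy as succeeding at pass@K and BoN as failing.

Their guarantees compare the remedy with a collapsed model. This leaves a question open:

*How close to the best possible pass@K can a divergence penalty get, if its coefficient is tuned perfectly?*

Two features of their model decide the answer.

**Observation 1: The Reward Follows the Likelihood.** The policy sees the question state but not the particular instance. It is therefore scored by the population reward, which on valid CoTs is proportional to base likelihood.

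**Observation 2: One Coefficient Has Two Jobs.** The tilt must be strong enough to lift useful CoTs out of a large background of useless ones. It must also be weak enough that the best CoT does not absorb all the mass. In a deep chain, the best CoT can take over before the others have been lifted.

**Our Contributions.** We turn this conflict into matching upper and lower bounds, summarized in Table 1.

- Sec. 2 defines the *loss* of a policy as the ratio of the optimal pass@K to its own.
- Sec. 3 bounds, uniformly over the coefficient, how much a regularized optimum can amplify a rare CoT. It then determines the worst-case loss of every smooth, strictly convex $f$-divergence.
- Sec. 4 shows that tilting by the logarithm of the reward still has polynomial loss, whereas tilting by its rank has constant loss.
- Sec. 5 shows that the failure of Gibbs sampling also occurs in ordinary homogeneous chains.

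**Table 1.** Worst-case loss after tuning, over tasks whose likeliest valid CoT has base probability at least $1/B$.

| Method | Finite $B$, up to constants | $B=\infty$ |
|---|---|---|
| KL (Gibbs, DPRM) | $K$ if $B\ge K^3$; always $\min\{K,\sqrt B\}$ up to a factor $\log K$ | exactly $K$ |
| Forward KL, Jensen–Shannon, Hellinger | $\min\{K,\sqrt B\}$ | exactly $K$ |
| $\alpha$-divergence, $\alpha>1$ ($\chi^2$ is $\alpha=2$) | $\min\{K^{1/(2\alpha-1)},\sqrt B\}$ | $\Theta(K^{1/(2\alpha-1)})$ |
| Power sampling | $t$, where $\frac1{\log t}=\frac1{\log K}+\frac2{\log B}$ | $\Theta(K)$ |
| BoN, or KL with quantile reward | $1$ | at most $3.25$ |

The closest earlier work is GX-Chen et al. (2025), who show that KL-regularized optima are often concentrated on one mode. They do not bound pass@K, and we know of no earlier tight pass@K ratio for a tuned divergence penalty. App. A discusses further related work. Complete proofs are in Apps. B–D.

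**Remark on Scope.** Our results concern exact optimizers in the model of Bu et al. They do not say that KL regularization fails when a policy can adapt to each instance and receives that instance's binary reward.

## 2 Tree-structured Reasoning and the Pass@K Benchmark

### 2.1 Tasks

**Definition 2.1 (Task; after Bu et al., Defs. 2.1–2.2).** A finite layered Markov chain with $L$ layers starts at a question state $q$. Its paths of positive probability are the *CoTs*, and $p$ denotes their law. A *task* designates a nonempty set of *valid* CoTs, all ending at an answer state $a$. Number them so that $p_1\ge\dots\ge p_n$, and put
$$Z=\sum_{i=1}^n p_i,\qquad r_i=\frac{p_i}{Z}.$$
On a random instance, valid CoT $i$ is *correct* with probability $r_i$, independently of the others. Invalid CoTs are never correct. The *population reward* $r(o)$ is $r_i$ on valid CoT $i$ and $0$ elsewhere.

We set $p_i=r_i=0$ for $i>n$. Our positive results hold for all tasks. Our hard examples can be placed in the following narrow class.

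**Definition 2.2 (Regular task).** For $M\ge3$, a task is *$M$-regular* if:

1. every edge is either *likely*, with probability in $[\frac1{4M},\frac1M]$, or *sparse*, with probability at most $M^{-3}$;
2. the largest number of likely edges leaving a state is $M$;
3. exactly one CoT is *easy*, meaning that it has no sparse edge, and this CoT ends at $a$;
4. the valid CoTs are exactly those ending at $a$, and no state other than $a$ has two parents.

The other CoTs are called *hard*. These chains are TMCs in the sense of Bu et al. By condition 4, every law on their CoTs is a limit of tabular softmax policies. Our lower bounds therefore do not come from limited expressivity.

### 2.2 Benchmark

A *policy* $\pi$ is a law on CoTs. Let $\mathrm{Pass}_K(\pi)$ be the probability that at least one of $K$ independent draws from $\pi$ is correct on a random instance. No method that submits $K$ CoTs without seeing the instance can exceed
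$$\mathrm{OPT}_K=1-\prod_{i\le K}(1-r_i).$$
The *loss* of $\pi$ is
$$\ell_K(\pi)=\frac{\mathrm{OPT}_K}{\mathrm{Pass}_K(\pi)}\ge1.$$
The fully collapsed policy, which always outputs CoT 1, has loss at most $K$.

We will use the top-$K$ mass and the mass collected by $\pi$:
$$m=\sum_{i\le K}p_i,\qquad C(\pi)=\sum_{i\le n}p_i\min\{1,K\pi_i\}.$$
By Lemma D.1,
$$\frac{m}{2C(\pi)}\le\ell_K(\pi)\le\frac{3m}{C(\pi)}.\tag{1}$$

## 3 Pass@K of Regularized Post-Training: Ceiling and Sharp Law

**Regularized Optimum.** Let $f:(0,\infty)\to\mathbb R$ be strictly convex and continuously differentiable, normalized so that $f(1)=f'(1)=0$. Write $F=f'$, and define $f(0)$ and $F(0)$ as limits. For $\lambda\ge0$, let
$$\pi^{f,\lambda}=\arg\max_\pi\Big\{\lambda\,\mathbb E_\pi[r]-\sum_o p(o)\,f\Big(\frac{\pi(o)}{p(o)}\Big)\Big\}.\tag{2}$$
For KL we have $F=\log$ and $\pi^{f,\lambda}\propto p\,e^{\lambda r}$. This is the Gibbs distribution that DPRM is designed to sample.

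**Theorem 3.1 (Amplification Ceiling).** *In any task, let $o$ satisfy $r(o)\le\rho r_1$ with $\rho\in[0,1]$. Then for every $\lambda\ge0$,*
$$\pi^{f,\lambda}(o)\le p(o)\,F^{-1}\big(\rho\,F(1/p_1)\big).$$
*For KL the bound is $p(o)\,p_1^{-\rho}$.*

Consider the regime of Bu et al. with $L$ fixed and $M\to\infty$. An easy valid CoT has probability $\Theta(M^{-(L-1)})$, and a hard one has $\rho=o(1/M)$. Hence $p_1^{-\rho}=1+o(1)$. At no temperature does Gibbs sampling give a hard CoT more than $1+o(1)$ times its base probability.

Their Cor. 4.6 promises, on hard instances, any success probability below the reciprocal of the number of CoTs. That promise needs an extra hypothesis. If the graph is fixed and one sparse edge of the only correct CoT tends to zero, the ceiling tends to zero too.

We now turn to pass@K. For $B\in[2,\infty]$, define the worst-case loss after tuning:
$$\Lambda_f(K,B)=\sup_{\text{tasks with }p_1\ge1/B}\ \inf_{\lambda\ge0}\ \ell_K(\pi^{f,\lambda}).$$
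A TMC with an easy valid CoT corresponds to $B=\Theta(M)^{L-1}$. The answer is governed by the growth of $F$, through
$$s_f(K,B)=\sup\big\{s\ge1:\ s\,F(ys^2)\le K\,F(y)\ \text{ for some }y\ge2\text{ with }ys^2\le B\big\}.\tag{3}$$
Put $\kappa_f=1+|F(1/2)|/F(2)$. This is at most $3$ for every divergence in Table 1.

**Theorem 3.2 (Sharp Law for Every Divergence).** *For all $f$, all $K\ge1$ and all $B\in[2,\infty]$,*
$$\tfrac14\,s_f(K,B)\le\Lambda_f(K,B)\le48\,\kappa_f\,s_f(K,B).$$
*Once $s_f(K,B)$ exceeds a constant depending only on $M$, the lower bound holds over $M$-regular tasks.*

***Sketch of Proof.*** For the lower bound, take one easy CoT of probability $1/(ys^2)$ and $K$ hard CoTs, each $s/K$ times as likely. Together, the hard CoTs are worth $s$ times the easy one. By Thm. 3.1, $K$ attempts find only a $1/s$ fraction of them in expectation.

For the upper bound, increase $\lambda$ until valid CoTs of base probability at least $m/(4K)$ carry half of the policy's mass. If pass@K is still poor, their likelihood ratios must be very unequal. The optimality conditions then force $F$ to grow as slowly as in (3).

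**Corollary 3.3 (No Divergence Has Constant Loss).** *For every $f$, $\Lambda_f(K,\infty)\to\infty$ as $K\to\infty$. The orders of growth in the first three rows of Table 1 hold, with constants depending only on the divergence.*

For the most common penalties we can find the worst case exactly.

**Theorem 3.4 (KL Can Be as Bad as Collapse).** *Suppose $F(2y)/F(y)\to1$ as $y\to\infty$. This holds for KL, forward KL, Jensen–Shannon and squared Hellinger. Then*
$$\Lambda_f(K,\infty)=K\qquad\text{for every }K,$$
*even over $M$-regular tasks, for any fixed $M\ge3$.*

**Mixing Coefficients Does Not Help.** The lower bounds use only marginal probabilities. They persist if the $K$ attempts use different coefficients or are dependent, provided they are independent of the instance (Lemma D.1). Exact KL updates with reference resets multiply Gibbs factors, so every iterate of that procedure is covered as well.

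## 4 Reshaping the Population Reward: Challenge and Solution

**Logarithmic Reward.** The population reward is a product along the CoT, so a natural repair is to tilt by $\log r$. This gives power sampling (Karan and Du, 2025) restricted to valid CoTs: $\pi^\gamma_i\propto p_i^\gamma$. Define $\Lambda_{\rm pow}(K,B)$ like $\Lambda_f(K,B)$, with the infimum taken over all $\gamma\ge0$.

**Theorem 4.1 (Sharp Law for Power Sampling).** *For $K\ge2$ and $2\le B<\infty$, define $t$ by*
$$\frac1{\log t}=\frac1{\log K}+\frac2{\log B}.$$
*Then $t/12\le\Lambda_{\rm pow}(K,B)\le9t$. Over $M$-regular tasks the worst-case loss is at least $t/(16M+4)$, once $B$ exceeds a constant depending only on $M$.*

***Sketch of Proof.*** Invalid CoTs are now removed for free, but many valid CoTs of tiny reward can serve as the background. Suppressing them requires $\gamma\approx1+\log B/\log K$. At that exponent, CoT 1 already dominates the useful hard CoTs. Hölder's inequality shows that no task is worse by more than a constant.

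**Solution: Use the Rank.** Fix a total order of all CoTs that begins $1,2,\dots,n$. Let $u(o)$ be the base mass of the CoTs ranked at or above $o$. We consider three policies.

- *BoN* draws $N$ base CoTs and returns the highest ranked. This is BoN with the population reward and a fixed tie-breaking rule.
- *Quantile Gibbs* is the KL optimum for the reward $1-u(o)$, namely $\pi\propto p\,e^{-\lambda u}$.
- *Truncation* conditions $p$ on the top $K$ valid CoTs.

Quantile rewards are not new; see Gui et al. (2024) and Balashankar et al. (2024). Our contribution is the following guarantee.

**Theorem 4.2 (Rank-Based Sampling Has Constant Loss).** *For every task and every $K$:*

1. *BoN with $N=\lfloor1/m\rfloor$ and Quantile Gibbs with $\lambda=1/m$ both satisfy $\pi_i\ge p_i/(em)$ for all $i\le K$. Both have loss less than $3.25$.*
2. *An equal mixture of either policy with $p$ has loss less than $6$. It keeps every CoT, including those of other tasks, at no less than half its base probability.*
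3. *Truncation has loss at most $e/(e-1)$.*

Part 3 shows that our benchmark is attainable, up to a small constant, by independent draws from one policy.

Part 1 should be compared with Thm. 3.1. With $L$ fixed, $O(1)$ easy valid CoTs and $O(M)$ hard ones, taking $K\ge n$ makes BoN amplify every hard valid CoT by $\Omega(M^{L-1})$. Gibbs sampling amplifies it by at most $1+o(1)$.

This does not contradict Thm. 4.1 of Bu et al., which concerns a single run with $N\gtrsim M^{L-1}\log(1/\epsilon)$. It shows that their ranking of the two methods reverses once both are tuned. Soft-BoN (Verdun et al., 2025) tends to the Gibbs distribution as $N\to\infty$ and to BoN as $\lambda\to\infty$. Only the second limit has constant loss.

The proportional correctness law is essential to Thm. 4.2. Any smaller exponent destroys the guarantee.

**Proposition 4.3 (Proportionality Is Needed).** *Suppose instead that $r_i=p_i^\xi/\sum_jp_j^\xi$ with $0<\xi<1$. For every $K$ there is a task on which any policy with $\pi_i/p_i\le\pi_1/p_1$ for all valid $i$ has loss at least $\frac14K^{(1-\xi)/(1+\xi)}$. This includes BoN for every $N$ and Quantile Gibbs for every $\lambda\ge0$.*

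## 5 Worked Examples

**Constant Versus Vanishing Pass@K.** Let $K\ge2$. Take one easy CoT of probability $b\le K^{-4}$ and $K$ hard valid CoTs of probability $b/2$ each. For small $b$ this task can be made $M$-regular (Lemma D.2).

Here $r_1=2/(K+2)$. By Thm. 3.1, Gibbs sampling gives each hard CoT probability at most $\sqrt b/2$. At every temperature, therefore,
$$\mathrm{Pass}_K(\text{Gibbs})\le r_1+K\cdot\frac{r_1}2\cdot\frac{K\sqrt b}2\le\frac{2.5}{K+2}.$$
On the same task $\mathrm{OPT}_K\ge1-e^{-3/4}$, so Thm. 4.2 gives $\mathrm{Pass}_K(\text{BoN})\ge0.16$.

**Homogeneous Chains.** The failure does not require a designed instance.

**Proposition 5.1.** *Consider a complete $M$-ary tree with $H$ steps. Each step has the same probabilities $\mu_1>\mu_2\ge\dots\ge\mu_M>0$, every leaf leads to $a$, and every CoT is valid. For fixed $K$ and $H\to\infty$, Gibbs sampling satisfies*
$$\sup_{\lambda\ge0}\mathrm{Pass}_K=(1+o(1))\,r_1,\qquad\inf_{\lambda\ge0}\ell_K\to1+(K-1)\frac{\mu_2}{\mu_1}.$$

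In such a chain, $K$ optimally tempered attempts are asymptotically worth one greedy attempt.

## 6 Conclusion, Limitations, and Future Work

When correctness follows likelihood, the worst-case pass@K loss of a divergence penalty is determined by the growth of $f'$. No such penalty has constant loss, and KL has the same worst case as collapse. The population reward nevertheless contains enough information, since its ranking alone yields a constant-factor policy.

Several questions remain. Our penalties act on whole CoTs. By the chain rule this includes summed per-step KL penalties, but it does not include per-step versions of other divergences or the one-step advantage tilt in Lemma 3.4 of Bu et al. On chains with shared states, the policies in our upper bounds may depend on the history. Finally, we have not optimized the constant $3.25$, and the choice of $N$ requires knowledge of $m$.

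## A Additional Related Work

**Divergences and Diversity.** The optimality conditions for (2) are standard; see Wang et al. (2023). GX-Chen et al. (2025) show that KL regularization magnifies reward gaps exponentially and never changes the odds between equally rewarded responses. They propose flattening the target above a reward threshold. Thm. 3.1 combines the same kind of ratio calculation with the constraint $\pi_1\le1$, which removes the coefficient from the bound. Li et al. (2025) and Dymetman (2026) make the case for mass-covering divergences under instance-level binary rewards, a different setting from ours. Huang et al. (2026) prove lower bounds on optimization time, while ours hold at the exact optimum.

**BoN Versus Regularization.** Yang et al. (2024) prove an asymptotic agreement between BoN and KL-constrained alignment for memoryless sources with additive rewards. Balasundaram and Rameshwar (2026) study the comparison for Markov sources. The reward here is multiplicative, and the two methods separate. Huang et al. (2025) show that $\chi^2$ regularization improves on BoN under reward-model error, and Di et al. (2025) give pass@K regret bounds under such error. Our reward is exact, and the difficulty is that correctness varies between instances.

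**Guessing.** Collecting probability mass by independent draws is a memoryless guessing problem; see Huleihel et al. (2017) for optimal strategies. The estimate on $ze^{-z}$ in Lemma C.1 adapts the usual missing-mass argument (Berend and Kontorovich, 2012). We do not claim the constant $1-1/e$ for truncation as new.

## B Details and Proofs of Regularized Post-Training

**Lemma B.1.** *The maximizer in (2) exists and is unique. Write $w=\pi^{f,\lambda}/p$.*

1. *There is $\nu\ge0$ with $F(w(o))\ge\lambda r(o)-\nu$ for all $o$, and equality holds when $w(o)>0$.*
2. *The ratio $w$ is nondecreasing in $r$, and $1\le w_1\le1/p_1$.*
3. *The map $\lambda\mapsto\pi^{f,\lambda}$ is continuous and $\pi^{f,0}=p$. As $\lambda\to\infty$, $\mathbb E_{\pi^{f,\lambda}}[r]\to r_1$.*

*Proof.* The objective is upper semicontinuous on a compact simplex, finite at $p$, and strictly concave where finite. This gives existence and uniqueness.

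(1) Moving mass from a point of the support to any other point cannot increase the objective. So $\lambda r(o)-F(w(o))$ takes a common value $\nu$ on the support and is at most $\nu$ elsewhere. Some $o$ has $w(o)\le1$. For this $o$ we have $0\ge F(w(o))\ge-\nu$.

(2) If $r(o')\ge r(o)$ and $w(o)>0$, then (1) gives $F(w(o'))\ge F(w(o))$. Since $F$ is strictly increasing, $w(o')\ge w(o)$. Hence $w_1=\max w\ge1$. Also $p_1w_1\le1$.

(3) If $\lambda_k\to\lambda$, upper semicontinuity makes every limit point of the maximizers a maximizer at $\lambda$. Uniqueness then gives continuity. Since $f\ge0=f(1)$, the maximizer at $\lambda=0$ is $p$.

For $\delta\in(0,1)$, mix the point mass on CoT 1 with $p$, giving $p$ weight $\delta$. This policy has finite divergence $D_\delta$. Comparing with it gives $\mathbb E_{\pi^{f,\lambda}}[r]\ge(1-\delta)r_1-D_\delta/\lambda$. Let $\lambda\to\infty$ and then $\delta\to0$. ∎

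### B.1 Proof of Theorem 3.1

The claim is trivial if $w(o)=0$. Otherwise, using $\nu\ge0$ and $\rho\le1$,
$$F(w(o))=\lambda r(o)-\nu\le\rho(\lambda r_1-\nu)=\rho F(w_1)\le\rho F(1/p_1).\qquad∎$$

### B.2 Proof of Theorem 3.2

**Lower bound.** Let $(s,y)$ satisfy the conditions in (3). Since $F(ys^2)\ge F(y)>0$, we have $s\le K$. Put
$$b=\frac1{ys^2}\ge\frac1B,\qquad\rho=\frac sK\le1.$$
Take one valid CoT of probability $b$ and $K$ valid CoTs of probability $\rho b$. Their total mass is $b(1+s)\le1$, so Lemma D.2 provides such a task. Moreover $b\le1/(2s^2)$ and $K\rho b\le1/(2s)$. The task can therefore be made $M$-regular once $s$ exceeds a constant depending on $M$.

By (3), $\rho F(1/b)\le F(y)$. By Thm. 3.1, for every $\lambda$ each of the $K$ smaller CoTs has policy probability at most $\rho by=1/(Ks)$. Thus
$$C(\pi^{f,\lambda})\le b+K\rho b\cdot\frac1s=2b,\qquad m\ge K\rho b=sb.$$
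By (1), the loss is at least $s/4$. Take the supremum over $s$.

**Upper bound.** Fix a task with $p_1\ge1/B$, and put
$$C^\star=\sup_{\lambda\ge0}C(\pi^{f,\lambda}),\qquad\sigma=\frac m{C^\star}.$$
By (1), it suffices to prove $\sigma\le16\kappa_f\,s_f(K,B)$. Since $s_f\ge1$, we may assume $\sigma\ge16\kappa_f\ge16$.

For every policy, $C(\pi)\ge\sum_ip_i\pi_i=Z\,\mathbb E_\pi[r]$. Lemma B.1(3) therefore gives
$$p_1\le C^\star.\tag{4}$$
Let $\tau=m/(4K)$, and define two sets of valid CoTs:
$$U=\{i:p_i\ge\tau\},\qquad V=\{i:p_i\ge2\tau\}.$$
Among the top $K$, those outside $U$ carry mass at most $m/4$, and those outside $V$ carry at most $m/2$. Hence $p(U)\ge3m/4$ and $p(V)\ge m/2$.

*Step 1: a bound for every coefficient.* For $\pi=\pi^{f,\lambda}$, let $A=\{i:K\pi_i\ge1\}$. The definition of $C$ gives
$$p(A)\le C^\star,\qquad K\sum_{i\notin A}p_i\pi_i\le C^\star.\tag{5}$$
Thus $\pi(A)\le w_1C^\star$ and $\pi(U\setminus A)\le C^\star/(K\tau)=4/\sigma$. So
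$$\pi(U)\le w_1C^\star+\frac4\sigma.\tag{6}$$
At $\lambda=0$ we have $w_1=1$. Since $C^\star=m/\sigma\le1/\sigma$, (6) yields
$$\tfrac34m\le p(U)\le\frac5\sigma<\frac12.\tag{7}$$

*Step 2: choosing the coefficient.* The set $U$ contains every maximizer of $r$, so $\pi^{f,\lambda}(U)\to1$ as $\lambda\to\infty$. By (7) and continuity, some $\lambda$ has $\pi(U)=1/2$. Fix this $\lambda$. Then (6) and $\sigma\ge16$ give
$$w_1\ge\frac1{4C^\star}=\frac\sigma{4m}.\tag{8}$$

*Step 3: one useful CoT has a small ratio.* Let $j$ be the least likely element of $V$. By Lemma B.1(2), $w_i\ge w_j$ on $V$. Also $p(V\setminus A)\ge m/2-C^\star\ge m/4$. By (5),
$$C^\star\ge K\sum_{i\in V\setminus A}p_i^2w_i\ge K\cdot2\tau\cdot w_j\cdot\frac m4=\frac{w_jm^2}8.$$
Put $y=16/(\sigma m)$. Then $w_j\le y$. By (7), $\sigma m\le20/3$, so $y\ge2$.

*Step 4: bounding the slope.* The complement of $U$ has policy mass $1/2$ and base mass at most $1$. So it contains a CoT $o$ with $w(o)\ge1/2$. Put $\zeta=\lambda/Z$. Since $r(o)\le\tau/Z$ and $w_j\ge w(o)>0$, Lemma B.1(1) gives
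$$F(1/2)\le\zeta\tau-\nu,\qquad F(y)\ge F(w_j)\ge2\zeta\tau-\nu.$$
Subtracting, and using $y\ge2$,
$$\zeta\tau\le F(y)-F(1/2)\le\kappa_fF(y).$$
By (4), $p_1/\tau\le4K/\sigma$. Hence
$$F(w_1)=\zeta p_1-\nu\le\frac{4\kappa_fK}\sigma\,F(y).\tag{9}$$

*Step 5: conclusion.* Let $s=\sigma/(8\kappa_f)\ge1$. By (8),
$$ys^2\le\frac\sigma{4m}\le w_1\le\frac1{p_1}\le B.$$
By (9), $sF(ys^2)\le sF(w_1)\le KF(y)$. So $(s,y)$ satisfies the conditions in (3), and $\sigma\le8\kappa_f\,s_f(K,B)$. ∎

### B.3 Proof of Corollary 3.3

Call $s$ *feasible* if it belongs to the set in (3). The value $s=1$ is always feasible, and every feasible $s$ is at most $\min\{K,\sqrt{B/2}\}$.

*Any $f$.* When $B=\infty$, a fixed $s$ is feasible with $y=2$ once $K\ge sF(2s^2)/F(2)$. So $s_f(K,\infty)\to\infty$.

*Forward KL, Jensen–Shannon, Hellinger.* Up to scaling, $F(x)$ is $1-1/x$, $\log\frac{2x}{1+x}$ and $1-x^{-1/2}$, respectively. Each has $F(\infty)<\infty$. With $y=2$, every $s$ with $1\le s\le\min\{KF(2)/F(\infty),\sqrt{B/2}\}$ is feasible.

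*$\alpha$-divergence.* Here $F(x)\propto x^{\alpha-1}-1$. For $y\ge2$ and $s\ge1$,
$$s^{2(\alpha-1)}\le\frac{F(ys^2)}{F(y)}\le\frac{s^{2(\alpha-1)}}{1-2^{1-\alpha}}.$$
So feasibility requires $s^{2\alpha-1}\le K$. It follows, with $y=2$, from $s^{2\alpha-1}\le(1-2^{1-\alpha})K$ and $2s^2\le B$.

*KL.* With $y=2$, every $s$ with $1\le s\le\min\{K/(1+2\log_2K),\sqrt{B/2}\}$ is feasible. If $K\ge3$ and $B\ge K^3$, then $s=K/3$ is feasible with $y=K$.

Thm. 3.2 now gives each claim. ∎

### B.4 Proof of Theorem 3.4

We have $\mathrm{Pass}_K(\pi)\ge\mathbb E_\pi[r]$ and $\mathrm{OPT}_K\le Kr_1$. Letting $\lambda\to\infty$ gives $\Lambda_f(K,\infty)\le K$.

For the converse, fix $\rho,\delta\in(0,1)$ and an integer $h\ge K$. The hypothesis and the monotonicity of $F$ imply $F(\delta y)/F(y)\to1$. So $\rho F(1/b)\le F(\delta/b)$ for all small $b$.

For small $b$, Lemma D.2 gives an $M$-regular task with an easy CoT of probability $b$ and $h$ hard valid CoTs of probability $\rho b$. By Thm. 3.1, each hard CoT has policy probability at most $\delta$, for every $\lambda$. With $r_1=1/(1+h\rho)$, we obtain
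$$\inf_\lambda\ell_K(\pi^{f,\lambda})\ge\frac{1-(1-\rho r_1)^K}{r_1(1+hK\delta)}.$$
Let $\delta\to0$, then $h\to\infty$, then $\rho\to1$. The right side tends to $K$. ∎

### B.5 Proof of Proposition 5.1

Put $\rho=\mu_2/\mu_1$ and $x_i=p_i/p_1$. For $i\ge2$ we have $x_i\le\rho$, so Thm. 3.1 gives $\pi_i\le p_1^{1-\rho}=\mu_1^{(1-\rho)H}$.

Fix $\delta\in(0,1)$. A CoT with $x_i>\delta$ departs from the likeliest step at most $d=\lceil\log\delta/\log\rho\rceil$ times. There are at most $(HM+1)^d$ such CoTs. By a union bound, uniformly in $\lambda$,
$$\frac{\mathrm{Pass}_K}{r_1}\le1+K\sum_{i\ge2}x_i\pi_i\le1+K\delta+K(HM+1)^d\mu_1^{(1-\rho)H}.$$
Let $H\to\infty$ and then $\delta\to0$. Lemma B.1(3) gives the matching bound $\sup_\lambda\mathrm{Pass}_K\ge r_1$.

Finally, at least $H$ CoTs have $x_i=\rho$, and $r_1\to0$. Hence $\mathrm{OPT}_K/r_1\to1+(K-1)\rho$. ∎

## C Details and Proofs of Reshaped Rewards

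### C.1 Proof of Theorem 4.1

Let $\gamma_0=1+\log B/\log K$. The definition of $t$ gives
$$K^{\gamma_0-1}=B=t^{\gamma_0+1},\qquad(t/K)^{\gamma_0}=\frac1{tK},\qquad1\le t\le\min\{K,\sqrt B\}.$$

**Upper bound.** Put $x_i=p_i/p_1\le1$, so that $\sum_ix_i\le B$. Let $c=\sup_\gamma C(\pi^\gamma)/p_1$. Letting $\gamma\to\infty$ shows that $c\ge1$.

At $\gamma=\gamma_0$, write $W=\sum_ix_i^{\gamma_0}$ and $A=\{i:K\pi_i\ge1\}$. As in (5),
$$\sum_{i\in A}x_i\le c,\qquad\sum_{i\notin A}x_i^{\gamma_0+1}\le\frac{cW}K.$$
Split the sum $W$ into three parts.

- Indices in $A$ contribute at most $c$.
- Indices outside $A$ with $x_i\ge2c/K$ contribute at most $\frac K{2c}\cdot\frac{cW}K=W/2$.
- The remaining indices contribute at most $(2c/K)^{\gamma_0-1}B=(2c)^{\gamma_0-1}$.

Therefore $W\le2c+2(2c)^{\gamma_0-1}\le2(2c)^{\gamma_0}$, which gives $cW\le(2c)^{\gamma_0+1}$. By Hölder's inequality,
$$\sum_{i\le K,\ i\notin A}x_i\le K^{\frac{\gamma_0}{\gamma_0+1}}\Big(\frac{cW}K\Big)^{\frac1{\gamma_0+1}}\le2ct.$$
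So $m/p_1\le c+2ct\le3ct$. By (1), $\inf_\gamma\ell_K(\pi^\gamma)\le9t$.

**Lower bound.** Fix $\delta\in(0,1)$ and put $b=1/B$. Take three classes of valid CoTs:

- one of probability $b$;
- $K$ of probability $bt/K$;
- $h=\lceil\delta KB\rceil$ of probability $b/K$.

Consider a CoT of the second class. If $\gamma\ge\gamma_0$, comparison with the first class bounds its policy probability by $(t/K)^\gamma\le1/(tK)$. If $\gamma\le\gamma_0$, comparison with the third class bounds it by
$$\frac{t^\gamma}h\le\frac{t^{\gamma_0}}{\delta KB}=\frac1{\delta tK}.$$
For every $\gamma$, the three classes thus contribute at most $b$, $b/\delta$ and $b$ to $C(\pi^\gamma)$. Since $m\ge bt$, (1) bounds the loss below by $t/(4+2/\delta)$.

It remains to check that the task exists. The last two classes have total mass at most $\delta+(\sqrt B+1)/B$.

For general tasks take $\delta=1/4$. If $t\le12$, the claim is trivial. Otherwise $B>144$, the total valid mass is below $1$, and Lemma D.2 applies.

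For regular tasks take $\delta=1/(8M)$. For large $B$ the last two classes have mass at most $1/(4M)$, and Lemma D.2 applies again. ∎

### C.2 Proof of Theorem 4.2

For a set $D$ of valid CoTs, write $g(D)=1-\prod_{i\in D}(1-r_i)$ and $r(D)=\sum_{i\in D}r_i$.

**Lemma C.1.** *Let $\eta\in(0,1]$. If $\pi_i\ge\eta p_i/m$ for all $i\le K$, then $\mathrm{Pass}_K(\pi)\ge(1-e^{-\eta})\,\mathrm{OPT}_K$.*

*Proof.* The event that exactly one member of $D$ is correct shows that $g(D)\ge r(D)\prod_{i\in D}(1-r_i)$. Adding an element $j$ increases $g$ by $r_j\prod_{i\in D}(1-r_i)$ and increases $r$ by $r_j$. Hence $g(D)/r(D)$ does not increase as a nonempty $D$ grows. With $x_i=p_i/m$, it follows that
$$g(D)\ge\mathrm{OPT}_K\sum_{i\in D}x_i\qquad\text{for }D\subseteq\{1,\dots,K\}.$$
Apply this to the set of top-$K$ CoTs that are drawn. CoT $i$ is missed with probability at most $e^{-\eta Kx_i}$, so
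$$\frac{\mathrm{Pass}_K(\pi)}{\mathrm{OPT}_K}\ge1-\sum_{i\le K}x_ie^{-\eta Kx_i}.$$
Let $\psi(z)=ze^{-z}$ for $0\le z\le1$ and $\psi(z)=1/e$ for $z\ge1$. This function is concave and dominates $ze^{-z}$. The $K$ numbers $z_i=\eta Kx_i$ have mean $\eta$. By Jensen's inequality,
$$\sum_{i\le K}x_ie^{-\eta Kx_i}\le\frac1{\eta K}\sum_{i\le K}\psi(z_i)\le\frac{\psi(\eta)}\eta=e^{-\eta}.\qquad∎$$

*Proof of Theorem 4.2.* Write $u_i=p_1+\dots+p_i$, so that $u_i\le m$ for $i\le K$. For BoN,
$$\pi_i=(1-u_{i-1})^N-(1-u_i)^N\ge Np_i(1-m)^{N-1}.$$
The function $v\mapsto Nv(1-v)^{N-1}$ increases on $[0,1/N]$, and $1/(N+1)<m\le1/N$. Hence
$$Nm(1-m)^{N-1}\ge\Big(\frac N{N+1}\Big)^N\ge\frac1e,$$
which gives $\pi_i\ge p_i/(em)$.

For Quantile Gibbs, the normalizer $\sum_op(o)e^{-u(o)/m}$ is a lower Riemann sum for $\int_0^1e^{-v/m}\,dv\le m$. For $i\le K$ the numerator is at least $p_i/e$. Again $\pi_i\ge p_i/(em)$.

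Now apply Lemma C.1 with $\eta=1/e$ for these two policies, $\eta=1/(2e)$ for the mixtures, and $\eta=1$ for truncation. The resulting bounds $(1-e^{-\eta})^{-1}$ are less than $3.25$, less than $6$, and equal to $e/(e-1)$, respectively. ∎

The loss bound also holds for BoN with uniform tie-breaking. That policy is the average of the fixed-order policies. The function $\mathrm{Pass}_K$ is concave, because it is the expectation of $1-(1-\pi(\mathcal G))^K$ over the random set $\mathcal G$ of correct CoTs.

### C.3 Proof of Proposition 4.3

Let $\rho=K^{-2/(1+\xi)}$. Take one valid CoT and $K$ further valid CoTs, each $\rho$ times as likely as the first. Each of the latter has reward $\rho^\xi r_1$ and, by hypothesis, policy probability at most $\rho$. Thus
$$\mathrm{Pass}_K\le r_1(1+K^2\rho^{1+\xi})=2r_1.$$
Their rewards sum to at most $1$, so submitting all $K$ of them gives
$$\mathrm{OPT}_K\ge\tfrac12K\rho^\xi r_1=\tfrac12K^{(1-\xi)/(1+\xi)}r_1.$$
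For BoN and Quantile Gibbs, the ratio $\pi/p$ is nonincreasing along the ranking, so both satisfy the hypothesis. ∎

## D Auxiliary Lemmas

**Lemma D.1.** *Inequality (1) holds. Its left half also holds for any $K$ draws that are jointly independent of the instance, with $\pi$ taken to be the average of their marginal laws.*

*Proof.* Let $D$ be the set of distinct valid CoTs drawn, so that pass@K equals $\mathbb E\,g(D)$. Put $c_0=1-1/e$. Since $r(D)\le1$,
$$c_0\,r(D)\le1-e^{-r(D)}\le g(D)\le r(D).$$
In particular, $c_0m/Z\le\mathrm{OPT}_K\le m/Z$.

A union bound gives $\Pr[i\in D]\le\min\{1,K\pi_i\}$, so pass@K is at most $C(\pi)/Z$. For independent draws from $\pi$,
$$\Pr[i\in D]\ge1-e^{-K\pi_i}\ge c_0\min\{1,K\pi_i\},$$
so $\mathrm{Pass}_K(\pi)\ge c_0^2\,C(\pi)/Z$. The claims follow from $c_0>1/2$ and $c_0^{-2}<3$. ∎

**Lemma D.2 (Realization).** *Any finite list of positive numbers with sum at most $1$ is the list of valid probabilities of some task.*

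*Moreover, for each $M\ge3$ there is $b_M>0$ with the following property. Let $0<b\le b_M$, let $\rho_1,\rho_2\in(0,1]$, and let $n_1\ge1$ and $n_2\ge0$ be integers with*
$$b(n_1\rho_1+n_2\rho_2)\le\frac1{4M}.$$
*Then there is an $M$-regular task whose valid CoTs are an easy one of probability $b$ and, for $j=1,2$, exactly $n_j$ hard ones of probability $\rho_jb$.*

*Proof.* For the first claim use three layers. Give each listed number its own middle state, leading to $a$. Send any remaining mass through one more middle state to another answer.

For the second claim, let $H=\lfloor\log(1/b)/\log(2M)\rfloor$ and $L=H+1$. Choose $b_M$ so small that $2^H\ge M^2$. Then
$$(4M)^{-H}\le(2M)^{-H-1}<b\le(2M)^{-H}.$$

*The easy CoT.* Join $q$ to $a$ by $H$ edges, each of probability $b^{1/H}\in[\frac1{4M},\frac1{2M}]$.

*The hard CoTs.* For each $j$, attach $\lceil n_j/M^{H-2}\rceil$ edges to $q$, each of probability
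$$c_j=\rho_jbM^{H-1}\le\frac{2^{-H}}M\le M^{-3}.$$
Below each of these edges place a complete $M$-ary tree reaching layer $L$, with all edge probabilities equal to $1/M$. Every CoT through such a tree has probability $\rho_jb$, and each tree has $M^{H-2}$ states in layer $L-1$. Select $n_j$ of these states in total, and identify one child of each with $a$.

*The remaining mass.* The edges at $q$ so far have total probability at most
$$\frac1{2M}+Mb(n_1\rho_1+n_2\rho_2)+\frac2{M^3}\le\frac16+\frac14+\frac2{27}<1.$$
At each nonterminal state of the easy CoT, divide the unused probability among finitely many sparse edges. Continue each of them by a fresh uniform $M$-ary tree down to layer $L$, avoiding $a$.

All four conditions of Def. 2.2 now hold. If each other terminal state is assigned its own task, then every edge also lies on a valid CoT of some task, as Bu et al. require. ∎
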